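\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,booktabs,a4wide}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\V}{\operatorname{Var}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tL}{\widetilde L}
\newcommand{\one}{\mathbf{1}}
\newcommand{\step}[1]{\medskip\noindent\underline{#1}\par\nopagebreak\noindent}

\title{Sharp level and detection bounds for multi-scale tests of variance homogeneity in the presence of rate change points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multiple filter test for variance homogeneity in renewal processes takes its threshold $Q$ from a parameter-free Gaussian process $L$, although rate changes lead to a different limit process $\tL$. Simulations have suggested that this substitution is harmless. We determine its cost. With one rate change in the interior of the recording, the asymptotic level tends to one if and only if an explicit ratio of process parameters degenerates. This happens already for Gamma life times.

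For arbitrary rate profiles with constant fourth central moment, we show that the maximum of $\tL$ dominates that of an Ornstein--Uhlenbeck process over an interval of explicit length $\cE$. Write the true level as $1-(1-\alpha)^\Gamma$, and consider one window and long recordings. If the rate ratio is at most $\rho$, where $\rho\to\infty$ at most polynomially in the recording length, the largest $\Gamma$ is asymptotically $\frac23(\log\rho+\log\min(\rho,Q^2))$. Over profiles of bounded ratio, the infimum of $\Gamma$ is $\frac23\log\frac83$. Finally, as $\cE\to\infty$, no test can reliably detect variance changes of fewer than $\sqrt{2\log\cE}$ standard errors, even if the rate profile is known. In a submodel with bounded life times, a recalibrated multiple filter test attains the exact limiting minimax error.
\end{abstract}

\section{Introduction}

\paragraph{Motivation}
A series of events, such as a neuronal spike train, may change both its rate and the variability of its life times. \citet{albert} proposed a multiple filter test (MFT) for constant variance that allows for change points in the rate. They proved that a rate change turns the parameter-free limit $L$ of the statistic into a different process $\tL$, and they recommended taking the threshold from $L$ nevertheless. The two processes have the same marginals. Moreover, in their simulations with rate changes up to a factor of six, the $95\%$-quantile for $L$ lay between the $94.5\%$- and the $95.1\%$-quantile for $\tL$. \citet{shark} found a similarly perturbed limit for the rate test of \citet{messer} under a variance change. The resulting error in the level is not bounded in these papers. We determine how large it can be for the variance test, in both directions, and whether another test could do without a larger threshold.

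For homogeneous data, the extremes of moving sums are well understood \citep{steinebach,eichinger,kirch}. For processes that are locally stationary in a uniform sense, the methods of \citet{pickands}, \citet{berman} and \citet{huesler} apply. The link between a two-sample statistic with fixed end points and the Ornstein--Uhlenbeck process goes back to \citet{darling}, see also \citet{csorgo}. It underlies the iterated logarithm in minimax change point detection \citep{gao,verzelen}, which \citet{moen} established for variances. In the present problem, both end points and the split point move, each at a speed set by an arbitrary rate profile. A worst-case analysis needs estimates that hold for all such profiles at once.

\paragraph{The multiple filter test (MFT)}
Events are observed on $(0,nT]$, and $H$ is a finite set of window sizes. Each life time is centred at the empirical mean of its section between rate change points. For $h\in H$ and $t\in[h,T-h]$, the windows $(n(t-h),nt]$ and $(nt,n(t+h)]$ are compared by
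\[
G^{(n)}_{h,t}:=\frac{\hat\sigma^2_{\rm ri}-\hat\sigma^2_{\rm le}}{\hat s},\qquad
\hat s^2:=\frac{\hat\mu_{\rm ri}\hat\nu^2_{\rm ri}+\hat\mu_{\rm le}\hat\nu^2_{\rm le}}{nh}.
\]
Here $\hat\mu$ is the mean life time in a window, and $\hat\sigma^2$ and $\hat\nu^2$ are the empirical mean and variance of the squared centred life times. Life times that overlap a rate change point are left out. The MFT rejects if $\max_{h,t}|G^{(n)}_{h,t}|>Q$, where $Q$ is the $(1-\alpha)$-quantile of $\max_{h,t}|L_{h,t}|$, with $L_{h,t}=(W_{t+h}-2W_t+W_{t-h})/\sqrt{2h}$ for a standard Brownian motion $W$. Throughout, the \emph{level} is the limit of the null rejection probability as $n\to\infty$. All other limits are taken afterwards.

\paragraph{The MFT under rate changes -- outline}
Section \ref{sec:one} gives a necessary and sufficient condition for one interior rate change to drive the level to one. In section \ref{sec:general} we introduce the intrinsic length $\cE$ of a profile. If the fourth central moment of the life times is constant, the correlations of $\tL$ never exceed those of an Ornstein--Uhlenbeck process in the corresponding clock. This inequality holds for every number, size and spacing of rate changes.

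Under the same moment assumption, section \ref{sec:extreme} contains the main result, which identifies the most liberal and the most conservative behaviour of the test in long recordings. The constants are sharp for one window. The conservative side amounts to a continuous inequality of Shapiro--Diananda type. Section \ref{sec:minimax} shows that $\cE$ also sets the detection boundary for all tests, and section \ref{sec:eval} evaluates explicit profiles. The proofs are in the Appendix.

\section{The level of the MFT under rate changes}

We use the model of \citet{albert}. Let $h_*:=\min H$, and assume $T\ge3\max H$ throughout.

\begin{definition}[Piecewise renewal process]\label{def:model}
Let $0=c_0<c_1<\dots<c_{k+1}=T$. Let $\Phi_1,\dots,\Phi_{k+1}$ be independent renewal processes started at time zero. The life times $\xi$ of $\Phi_j$ are positive and have a finite fourth moment, mean $\mu_j$, variance $\sigma_j^2$ and $\nu_j^2:=\V((\xi-\mu_j)^2)>0$. Neighbouring processes differ in mean or variance. We observe $\bigcup_j\Phi_j|_{(nc_{j-1},nc_j]}$. The null hypothesis is $\sigma_1^2=\dots=\sigma_{k+1}^2$.
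\end{definition}

Let $\lambda$ and $\nu$ be the step functions with values $1/\mu_j$ and $\nu_j$ on $(c_{j-1},c_j]$, and put $a:=\lambda\nu^2$. We call $\lambda$ the \emph{rate profile} and $\max\lambda/\min\lambda$ its \emph{ratio}. Under the null hypothesis, $\nu$ is constant exactly if the fourth central moment is constant. This is the case if rate changes only shift the life time distribution. Define
\[
x_{h,t}:=\int_t^{t+h}\lambda,\qquad y_{h,t}:=\int_{t-h}^{t}\lambda,\qquad
f_{h,t}:=\frac{\one_{(t,t+h]}}{x_{h,t}}-\frac{\one_{(t-h,t]}}{y_{h,t}},\qquad s_{h,t}^2:=\int f_{h,t}^2\,a,
\]
and
\[
\tL_{h,t}:=\frac1{s_{h,t}}\int f_{h,t}\sqrt a\,dW,\qquad M:=\max_{h\in H}\max_{t\in[h,T-h]}|\tL_{h,t}|.
\]
The following lemma is a routine extension of Theorem 2.4 in \citet{albert} to arbitrarily spaced change points.

\begin{lemma}\label{lem:limit}
Suppose that the statistic uses the true rate change points, or estimates with $\hat c_j-c_j=o_\Pb(n^{-1/2})$ for $j=1,\dots,k$. Under the null hypothesis, $G^{(n)}\to\tL$ weakly in the Skorokhod topology, jointly in $h\in H$.
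\end{lemma}

The law of $M$ has no atoms, so the level is $\Pb(M>Q)$. In particular, none of the effects below is due to errors in locating the rate changes.

\subsection{One rate change point}\label{sec:one}

\begin{theorem}\label{thm:one}
Fix $T$, $H$, $\alpha$ and $c_1\in[2h_*,T-2h_*]$. Along a sequence of null models with a single rate change at $c_1$, the level of the MFT tends to one if and only if
\[
\left|\log\frac{\nu_2^2/\mu_2}{\nu_1^2/\mu_1}\right|\longrightarrow\infty .
\]
\end{theorem}

For Gamma life times with common variance $\sigma^2$ we have $\nu_j^2=\sigma^4(2+6\sigma^2/\mu_j^2)$. Hence the level tends to one if $\mu_2\to\infty$ with $\mu_1$ and $\sigma$ fixed. An arbitrarily small rate change has the same effect if $\nu_2/\nu_1\to\infty$. No fixed threshold is therefore valid over the whole null hypothesis.

The reason is that a window can lie almost entirely in a sparse section. When it moves into a dense section, its number of events runs through many orders of magnitude. Each of these yields a nearly independent variance estimate.

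\subsection{Arbitrary rate profiles}\label{sec:general}

\begin{definition}[Intrinsic length and inflation factor]
Writing $x,y,s$ for the values at $(h,t)$, let
\begin{equation}\label{eq:e}
e_h(t):=\frac1{s^2}\left[\frac{a(t+h)}{x^2}+a(t)\Big(\frac1x+\frac1y\Big)^2+\frac{a(t-h)}{y^2}\right].
\end{equation}
The intrinsic length is $\cE:=\sum_{h\in H}\cE_h$, where $\cE_h:=\int_h^{T-h}e_h$. The inflation factor $\Gamma$ is defined by $\Pb(M>Q)=1-(1-\alpha)^\Gamma$.
\end{definition}

Thus the MFT errs as often as $\Gamma$ independent tests of level $\alpha$. For constant $\lambda$ and $\nu$ we have $e_h=3/h$, and $\cE$ equals $\cE^0:=3\sum_h(T-2h)/h$. If only $\nu$ is constant, then
\begin{equation}\label{eq:e2}
e_h(t)=\frac{\lambda(t+h)+\lambda(t)}{x}+\frac{\lambda(t)+\lambda(t-h)}{y}-\frac{\lambda(t+h)+\lambda(t-h)}{x+y}.
\end{equation}
Put $\psi(u):=ue^{-u^2/2}/\sqrt{2\pi}$. The next result is of classical type and concerns bounded ratios.

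\begin{theorem}\label{thm:formula}
Fix $H$ and $\rho$. Uniformly in $T$ and in all $\lambda$ and $\nu$ of ratio at most $\rho$,
\[
-\log\Pb(M\le u)=(1+o(1))\,\cE\,\psi(u)\qquad(u\to\infty).
\]
In particular, $\Gamma=(1+o(1))\,\cE/\cE^0$ if $T\to\infty$ with $\alpha$ fixed, or if $\alpha\to0$.
\end{theorem}

For constant $\nu$, a comparison holds without any bound on the ratio. Let $Z$ be the stationary Ornstein--Uhlenbeck process with covariance $e^{-|t-t'|/2}$.

\begin{theorem}\label{thm:ou}
Let $\nu$ be constant.
\begin{itemize}
\item[(a)] For every rate profile, every $h\in H$ and all $t\le t'$ in $[h,T-h]$,
\[
\operatorname{Cov}(\tL_{h,t},\tL_{h,t'})\le\exp\Big(-\frac12\int_t^{t'}e_h\Big).
\]
Hence $\Pb(\max_t\tL_{h,t}>u)\ge\Pb(\max_{[0,\cE_h]}Z>u)$ for every $u$.
\item[(b)] For fixed $H$, along any sequence $(T,\lambda)$ with $\cE\to\infty$, we have $M-\sqrt{2\log\cE}\to0$ in probability.
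\item[(c)] For fixed $T$, $H$ and $\alpha$, the level tends to one along a sequence of rate profiles if and only if $\cE\to\infty$.
\end{itemize}
\end{theorem}

\subsection{The least and the most favourable profiles}\label{sec:extreme}

We now optimize over rate profiles. For fixed $H$ and $\alpha$, Theorem \ref{thm:formula} gives $Q^2\sim2\log T$ as $T\to\infty$. Let $\pi_H:=h_*^{-1}/\sum_{h\in H}h^{-1}\in[1/|H|,1]$.

\begin{theorem}\label{thm:extreme}
Let $\nu$ be constant, fix $H$ and $\alpha$, and let $T\to\infty$. Suprema and infima are taken over rate profiles of ratio at most $\rho$.
\begin{itemize}
\item[(a)] Let $\rho\to\infty$ with $\log\rho=O(\log T)$, and put
\[
\Gamma^*:=\tfrac23\big(\log\rho+\log\min(\rho,Q^2)\big).
\]
Then $(\pi_H-o(1))\,\Gamma^*\le\sup_\lambda\Gamma\le(1+o(1))\,\Gamma^*$. For one window, $\sup_\lambda\Gamma\sim\Gamma^*$.
\item[(b)] For every fixed $\rho$,
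\[
\liminf_{T\to\infty}\ \inf_\lambda\Gamma\ \ge\ \tfrac23\log\tfrac83=0.6538\ldots
\]
For one window, the left hand side tends to $\frac23\log\frac83$ as $\rho\to\infty$.
\end{itemize}
\end{theorem}

The worst case in (a) is attained by short bursts separated by pauses of one window length. The leading constant changes from $\frac43\log\rho$ for $\rho\le Q^2$ to $\frac23\log\rho$ for very large $\rho$. Each pause is used twice, first as a right and then as a left window. The two uses give separate chances of a false alarm only while the event counts in adjacent windows differ by less than a factor of about $Q^2$.

The best case in (b) is approached by bursts whose period is just below the window length. Thus rate changes can also make the test conservative. For bounded ratio and long recordings, however, a nominal $5\%$ never becomes less than about $3.3\%$.

Part (b) is an inequality for the mean value of \eqref{eq:e2}. Without its negative term, this would be a continuous relative of the cyclic sums of Shapiro and Diananda. For those, \citet{sadov} proved the lower bound $\log2$, and \citet{sheremet} its sharpness. We borrow Sadov's division into steps of one window length. The negative term couples three consecutive steps and needs a further argument.

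For a fixed profile and Gamma life times, the ratio of $\nu$ tends to one as $\sigma\to0$. Both extreme cases can therefore be approached within the Gamma family.

\section{A lower bound for all tests}\label{sec:minimax}

Raising the threshold to about $\sqrt{2\log\cE}$ costs power, and one might hope that another statistic avoids this cost. We show that none does, already in a submodel with bounded symmetric errors.

Given $\lambda$, let $\varepsilon$ be uniform on $[-b,b]$ with $b:=1/(2\max\lambda)$. Put $\sigma^2:=\E\varepsilon^2$, $\nu^2:=\V(\varepsilon^2)$ and $\kappa(\varepsilon):=(\varepsilon^2-\sigma^2)/\nu$. A \emph{local model} consists of a finite partition of $(0,T]$ into intervals, refining that of $\lambda$, and a function $g$ that is constant on its sections. In section $j$, where $\lambda=\lambda_j$ and $g=g_j$, the life times are
\[
1/\lambda_j+(-1)^jn^{-2}+\varepsilon,\qquad\text{with the law of $\varepsilon$ reweighted by }1+g_j\kappa(\varepsilon)/\sqrt n .
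\]
Their variance is $\sigma^2+\nu g_j/\sqrt n$. The term $n^{-2}$ only makes each point of the partition a change point, as Definition \ref{def:model} requires.

Let $\mathcal H_0$ consist of the local models with $g=0$. Let $\mathcal H_\theta$ consist of those for which there are $h\in H$ and $t\in[h,T-h]$ such that $g$ is constant on $(t-h,t]$ and on $(t,t+h]$, and the two values differ by at least $\theta\sqrt{1/x_{h,t}+1/y_{h,t}}$. In words, the variance jumps by at least $\theta$ standard errors of the two-window comparison. Define
\[
\mathcal R(\theta):=\inf_{(\varphi_n)}\Big\{\sup_{\mathcal H_0}\limsup_{n\to\infty}\E\varphi_n+\sup_{\mathcal H_\theta}\limsup_{n\to\infty}\E(1-\varphi_n)\Big\}.
\]
The infimum is over all sequences of tests, which may use $\lambda$, $\sigma$ and $\nu$.

\begin{theorem}\label{thm:minimax}
Fix $H$ and $z\in\mathbb R$, and put $u_\cE:=\sqrt{2\log\cE}$. Along any sequence $(T,\lambda)$ with $\cE\to\infty$,
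\[
\mathcal R(u_\cE+z)\longrightarrow\Pb(W_1>z).
\]
The limit is attained by the MFT with the jumps of $\lambda$ as rate change points and with threshold $u_\cE+u_\cE^{-1/2}$.
\end{theorem}

The theorem applies to each sequence of profiles, and not only to a worst one. In particular, the detection boundary diverges for fixed $T$ when a single rate change becomes large.

\section{Evaluation for explicit rate profiles}\label{sec:eval}

Let $\nu$ be constant, and write $K_\rho:=(\rho+1)/(\rho-1)$.

\paragraph{Isolated changes}
Consider a rate change by a factor $\rho$, at distance at least $2h$ from all other changes and from $0$ and $T$. Each fraction in \eqref{eq:e2} is the sum of the rates at the ends of an interval, divided by the integral of $\lambda$ over it. While this interval passes the change point, the fraction integrates to $K_\rho\log\rho$ instead of $2$. The change therefore increases $\cE_h$ by exactly
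\[
K_\rho\log\rho-2>0 .
\]
For $\rho=6$ this is $0.51$. With one window and $T/h=20$ we have $\cE^0=54$, so that $\cE/\cE^0<1.01$. This agrees with the small deviations reported by \citet{albert}. For fixed $T$ and $\rho\to\infty$, however, any valid threshold must grow at least like $\sqrt{2\log\log\rho}$.

\paragraph{Repeated bursts}
Let $H=\{1\}$ and $\epsilon\le1/2$, and consider
\begin{equation}\label{eq:burst}
\lambda=1\text{ on }(0,1],\qquad\lambda=\rho\text{ on }(1,1+\epsilon],\qquad\text{continued with period }1+\epsilon .
\end{equation}
With $m:=1+(\rho-1)\epsilon$, integration of \eqref{eq:e2} over one period gives
\[
4K_\rho\log m-2K_\rho\log\frac{2m}{m+1}+\frac{3-2\epsilon}{m}-\frac{2\epsilon}{m+1}.
\]
By Theorem \ref{thm:formula}, dividing by $3(1+\epsilon)$ gives the limit of $\Gamma$ as $T\to\infty$. Table \ref{tab} shows some values.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
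\toprule
rate ratio $\rho$ & 4 & 10 & 100 & 1000\\
\midrule
inflation factor $\Gamma$ & 1.15 & 1.52 & 3.27 & 5.48\\
level for $\alpha=5\%$ & 5.7\% & 7.5\% & 15.4\% & 24.5\%\\
\bottomrule
\end{tabular}
\caption{Limits as $T\to\infty$ for the profile \eqref{eq:burst} with $\epsilon=1/3$. For finite $T$ the values can differ, particularly for large $\rho$.}\label{tab}
\end{table}

\section{Summary and Discussion}

Replacing $\tL$ by $L$ does little harm for a few isolated and moderate rate changes. It is not valid in general, and one rate change can push the level arbitrarily close to one. For constant $\nu$ and one window, we have found both extremes of the inflation factor in long recordings, and we have shown that the growth of the threshold with $\cE$ is inherent in the testing problem. Since $\cE$ is explicit, comparing its plug-in estimate with $\cE^0$ indicates whether the threshold needs adjustment.

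Two questions remain open. For several windows, the worst-case constant is determined only up to the factor $\pi_H$. For non-constant $\nu$, Theorems \ref{thm:one} and \ref{thm:formula} apply, but we do not know the extreme values of $\Gamma$.

\appendix
\section{Proofs of Theorems}

We call $t\mapsto\int_h^te_h$ the \emph{clock} of window $h$. For two times we write $\Delta$ for their distance in this clock and $r$ for the correlation of $\tL$. The law of $\tL$ and the clock do not change if $\lambda$ or $\nu$ is multiplied by a constant. When only one window is involved, we rescale time so that $h=1$ and drop the index $h$. The letters $c$ and $C$ denote positive constants. We use the following facts, and two technical lemmas from section \ref{sec:tech}.

\begin{itemize}
\item[(F1)] Of two continuous centred Gaussian processes with unit variance, the one with pointwise smaller correlations has the stochastically larger maximum \citep{slepian}.
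\item[(F2)] For fixed $\ell>0$, $\Pb(\max_{[0,\ell]}Z>u)\sim\frac12\ell\psi(u)$ as $u\to\infty$ \citep{pickands}. As $\ell\to\infty$, $\max_{[0,\ell]}Z-\sqrt{2\log\ell}\to0$ in probability \citep{darling}.
\item[(F3)] Under a centred Gaussian law, the probability of an intersection of closed symmetric convex sets is at least the product of their probabilities \citep{royen}.
\item[(F4)] Let $Y$ be a continuous centred Gaussian field on a compact subset of $[0,\ell]^d$, $d\le2$, with $\V Y_t\le v$ for some $v\in[\frac12,2]$ and $\E(Y_t-Y_{t'})^2\le\|t-t'\|$. For $u\ge1$,
\[
\Pb(\max Y>u)\le C(1+\ell u^2)^d\,e^{-u^2/(2v)} .
\]
Indeed, on a cube of side $u^{-2}$, Dudley's bound gives $\E\max Y\le C/u$. The claim follows from the Borell--TIS inequality \citep[Theorems 1.3.3 and 2.1.1]{adler} and a union bound.
\end{itemize}

\subsection{Proof of Lemma \ref{lem:limit}}

Choose $m_n\to\infty$ with $m_n=o(\sqrt n)$ such that $n|\hat c_j-c_j|\le m_n$ with probability tending to one. A life time is independent of its starting point. Hence, for each power $0,\dots,4$, the sum over the life times that start within distance $m_n$ of $nc_j$ has expectation $O(m_n)$. The largest life time is $o_\Pb(n^{1/4})$. Consequently, life times near change points or overlapping window ends contribute $o_\Pb(\sqrt n)$ to sums of powers up to two, and $o_\Pb(n)$ to sums of higher powers up to four. They can be ignored.

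It follows that $\hat\mu_j-\mu_j=O_\Pb(n^{-1/2})$. Replacing $\mu_j$ by $\hat\mu_j$ therefore changes the partial sums of $(\xi_i-\mu_j)^2$ by $O_\Pb(1)$, uniformly. Apply Donsker's theorem with a random time change in each section. The sum of $(\xi_i-\mu_j)^2-\sigma^2$ over the life times in $(0,nt]$, divided by $\sqrt n$, converges as a process to $\int_0^t\sqrt a\,dW$.

By the law of large numbers, uniformly in $t$, the number of events in the right window divided by $n$ tends to $x_{h,t}$. Likewise $\hat\mu_{\rm ri}\to h/x_{h,t}$ and $\hat\nu^2_{\rm ri}\to x_{h,t}^{-1}\int_t^{t+h}a$, and similarly on the left. Thus $n\hat s^2\to s_{h,t}^2$, and Slutsky's theorem completes the proof. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:one}}

Let $U_{h,t}$ be the integral $\int_t^{t+h}\sqrt a\,dW$, standardized to unit variance, and let $v_{h,t}:=x_{h,t}^{-2}\int_t^{t+h}a$. Then
\begin{equation}\label{eq:U}
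\tL_{h,t}=\frac{\sqrt{v_{h,t}}\,U_{h,t}-\sqrt{v_{h,t-h}}\,U_{h,t-h}}{\sqrt{v_{h,t}+v_{h,t-h}}}.
\end{equation}
Write $a_j=\nu_j^2/\mu_j$ and $\lambda_j=1/\mu_j$.

\step{Step 1: bounded ratio}
Suppose that along a subsequence we can normalize to $1\le a\le R$. The process $\int_0^t\sqrt a\,dW$ is a time change of a Brownian motion $B$, and \eqref{eq:U} gives $M\le4h_*^{-1/2}\max_{[0,RT]}|B|$. Hence $\Pb(M\le Q)$ is bounded away from zero.

\step{Step 2: unbounded ratio}
By passing to subsequences, reversing time and scaling, we may assume $a_2=1$, $a_1\to0$ and $h=h_*=1$. Fix $\tau\in(0,1)$ and put $t=c_1-1+\tau$. Then $v_{t-1}=a_1/\lambda_1^2$, $v_{t+1}=1/\lambda_2^2$ and $v_t\ge\tau/(\lambda_1+\tau\lambda_2)^2$. Once $a_1\le\tau^2$, we obtain
\[
\frac{\min(v_{t-1},v_{t+1})}{v_t}\le\frac{(\sqrt{a_1}+\tau)^2}{\tau}\le4\tau .
\]
By \eqref{eq:U}, one of $\tL_t$ and $-\tL_{t+1}$ has correlation at least $(1+4\tau)^{-1/2}$ with $U_t$. The correlation of the variables $U_t$ belonging to $\tau'<\tau$ tends to $\sqrt{\tau'/\tau}$.

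Take $\tau=\epsilon,\epsilon^2,\dots,\epsilon^J$, and let first $a_1\to0$ and then $\epsilon\to0$. The $J$ selected values become independent standard normal. Thus $\limsup\Pb(M\le Q)\le\Pb(|W_1|\le Q)^J$ for every $J$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:formula}}

Normalize to $\lambda,\nu\in[1,\rho]$. Constants may depend on $H$ and $\rho$.

\step{Step 1: correlations}
The unit vectors $\bar f_{h,t}:=f_{h,t}\sqrt a/s_{h,t}$ satisfy $c\le|\bar f_{h,t}|\le C$ on $(t-h,t+h]$. Also $c\le e_h\le C$, and $x,y,s$ are Lipschitz in $t$. For $0<d\le h$, the difference $\bar f_{h,t+d}-\bar f_{h,t}$ is $O(d)$ outside the three intervals of length $d$ that start at $t+h$, $t$ and $t-h$. On these intervals its square equals the corresponding term of \eqref{eq:e}, up to $O(d)$. Hence $2(1-r)=\Delta+O(\Delta^2)$.

The supports of $\bar f_{h,t}$ and $\bar f_{h',t'}$ differ on a set of length at least $\min(|t-t'|,h)$ if $h=h'$, and at least $2|h-h'|$ otherwise. So $1-r\ge c\min(\Delta,1)$ for equal windows, and $|r|\le1-c$ for different windows. For $h=h'$ and $t\le t'$, both vectors are nonnegative on $(t',t'+h]$, so that
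\begin{equation}\label{eq:plus}
2(1+r)\ge\int_{t'}^{t'+h}\bar f_{h,t'}^2 .
\end{equation}
The right hand side is at least $c$.

\step{Step 2: probabilities}
Cut each clock into pieces of length at most one, $O(\cE)$ in total. Lemma \ref{lem:pick}(c) gives the upper bound on $-\log\Pb(M\le u)$.

For the lower bound, divide $[0,T]$ into blocks with lengths in $[u/2,u]$, or use one block if $T\le u$. Keep those $(h,t)$ for which $[t-h,t+h]$ lies in a block. This loses a fraction $O(1/u)$ of $\cE$, and different blocks are independent.

Within a block consider the $2|H|$ events $\{\max_t\pm\tL_{h,t}>u\}$. Their probabilities are given by Lemma \ref{lem:pick}(b). If two of them occur, the average of the two signed processes exceeds $u$ at some pair of times. This average has variance at most $1-c$, so by (F4) the intersection has probability $o(\psi(u))$. Bonferroni's inequality, independence and $-\log(1-p)\ge p$ finish the proof of the formula.

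For the last assertion note that $Q\to\infty$, and apply the formula to both $\tL$ and $L$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:ou}}

Take $\nu=1$ and $h=1$. Then $s^2=1/x+1/y$. Put $p:=y/(x+y)$, so that $1/x=ps^2$ and $1/y=(1-p)s^2$. We have $e=e_1+e_2+e_3+e_4$ with
\[
e_1=\frac{\lambda(t+1)}{x^2s^2},\qquad e_2=\frac{\lambda(t)}x,\qquad e_3=\frac{\lambda(t)}y,\qquad e_4=\frac{\lambda(t-1)}{y^2s^2}.
\]
Differentiation gives, outside finitely many points,
\begin{equation}\label{eq:deriv}
(\log s^2)'=-e_1+e_2-e_3+e_4,\qquad|(\log s^2)'|\le e,\qquad|p'|\le e .
\end{equation}

\step{Step 1: the correlation inequality}
Fix $t_0$, mark values at $t_0$ by the index $0$, and regard $r$ and $\Delta$ as functions of the second time $t\ge t_0$. For $t\ge t_0+1$ the two filters have opposite signs where they overlap, so $r\le0$. For $t\le t_0+1$ put $d:=\int_{t_0}^t\lambda$ and $d_-:=\int_{t_0-1}^{t-1}\lambda$. Adding the contributions of the three overlaps gives
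\begin{equation}\label{eq:AB}
r=A-B,\qquad A:=\frac{s}{s_0}\Big(1-\frac d{x_0}\Big)\ge0,\qquad B:=\frac{d_-}{s_0s\,y_0y}\ge0 .
\end{equation}
Let $\zeta:=(\log s)'$. From $x\ge x_0-d$ and $y+d_-\ge y_0$ we obtain
\begin{align*}
A'&=\zeta A-\frac{s\lambda(t)}{s_0x_0}\le(\zeta-e_2)A,\\
B'&=-(\zeta+e_3)B+\frac{\lambda(t-1)(y+d_-)}{s_0s\,y_0y^2}\ge-(\zeta+e_3)B+e_4A .
\end{align*}
By \eqref{eq:deriv}, $\zeta-e_2-e_4=-e/2$ and $\zeta+e_3=e/2-e_1$. Therefore
\[
r'\le-\frac e2\,r-e_1B\le-\frac e2\,r .
\]
So $re^{\Delta/2}$ is nonincreasing, and $r\le e^{-\Delta/2}$. Together with (F1) this proves (a).

\step{Step 2: a local expansion for all profiles}
We show that, with an absolute constant $C$,
\begin{equation}\label{eq:local}
|r-1+\Delta/2|\le C\Delta^2 .
\end{equation}
We may assume $\Delta\le1/2$ and scale $\lambda$ so that $s_0=1$. By \eqref{eq:deriv}, the functions $s$, $1/s$, $1/x$ and $1/y$ are bounded on $[t_0,t]$ and vary there by $O(\Delta)$. Moreover
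\[
d=\int_{t_0}^t\frac{e_2+e_3}{s^2}\le\Delta e^\Delta<1\le x_0 ,
\]
so $t<t_0+1$ and \eqref{eq:AB} applies. With $\Delta_i:=\int_{t_0}^te_i$ we find $d/x_0=\Delta_2+O(\Delta^2)$ and
\[
\frac{d_-}{y_0y}=\frac1y-\frac1{y_0}+\frac d{y_0y}=\int_{t_0}^t\frac{\lambda(\cdot-1)}{y^2}+O(\Delta^2)=\Delta_4+O(\Delta^2).
\]
Also $s=1+\frac12(-\Delta_1+\Delta_2-\Delta_3+\Delta_4)+O(\Delta^2)$. Substitution into \eqref{eq:AB} gives \eqref{eq:local}.

\step{Step 3: parts (b) and (c)}
By \eqref{eq:local} and Lemma \ref{lem:pick}(a), $\Pb(M>u)\le C(\cE+|H|)\psi(u)$ for large $u$. With $u_\cE=\sqrt{2\log\cE}$ this yields
\begin{equation}\label{eq:thr}
\Pb\big(M>u_\cE+u_\cE^{-1/2}\big)\to0 .
\end{equation}
Some window has $\cE_h\ge\cE/|H|$, and (a) and (F2) give the matching lower bound on $M$. This proves (b), and hence the sufficiency in (c).

Now let $\cE$ be bounded along a subsequence, and cut the clocks into boundedly many pieces of length at most $\delta$. By \eqref{eq:local} and Dudley's bound, the expected oscillation of $\tL$ on a piece is $O(\sqrt\delta)$. For small $\delta$, the probability that $|\tL|\le Q$ on a piece is therefore bounded away from zero. By (F3), so is $\Pb(M\le Q)$. \hfill$\Box$

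\subsection{Proof of Theorem \ref{thm:extreme}}

We keep the notation of the previous proof, with $1\le\lambda\le\rho$. Write $u:=Q$ and $\cE(S):=\int_Se$. For (a) it suffices to show, for one window $h=1$, that
\begin{equation}\label{eq:goal}
\sup_\lambda\Big(-\log\Pb\big(\max_t|\tL_t|\le u\big)\Big)=(2+o(1))\,T\big(\log\rho+\log\min(\rho,u^2)\big)\psi(u).
\end{equation}
Indeed, $-\log(1-\alpha)\sim3T\psi(u)\sum_hh^{-1}$. The upper bound for $H$ then follows from (F3), and the lower bound from using only $h_*$.

\step{Step 1: two bounds on the clock}
Put $q_t^+:=\lambda(t+1)/x_t$ and $q_t^-:=\lambda(t)/x_t$ on $[0,T-1]$, and zero elsewhere. Then $(\log x)'=q^+-q^-$ and
\begin{equation}\label{eq:eq}
e(t)=p_tq_t^++q_t^-+q_{t-1}^++(1-p_t)q_{t-1}^- .
\end{equation}
On an interval $I=[j,j']$ of length at most one, write $x_t=w(t)+\bar w(t)$, where $w(t):=\int_{j+1}^{t+1}\lambda$ increases and $\bar w(t):=\int_t^{j+1}\lambda$ decreases. Then $q^+dt=dw/x$. Since $x\ge\max(1,w)$ and $w\le\rho$, we get $\int_Iq^+\le1+\log\rho$. Time reversal gives the same for $q^-$. In particular,
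\begin{equation}\label{eq:clock1}
\int_I e\le4(1+\log\rho),\qquad\cE\le4T(1+\log\rho).
\end{equation}

For $B>1$ let
\[
D_B:=\{t\in[1,T-2]:\ \min(x_{t-1},x_{t+1})\ge Bx_t\}.
\]
We claim that for $I\subset[1,T-2]$,
\begin{equation}\label{eq:claim}
\int_{I\setminus D_B}p_tq_t^+\,dt\le1+\log(2B+2).
\end{equation}
The set $\{w\le\bar w\}$ is an initial part $[j,t^*]$ of $I$. There $x\ge\bar w(t^*)\ge w(t^*)$, so it contributes at most one. Let $t_1$ be the infimum of the points of $I\setminus D_B$ beyond $t^*$, if there are any, and put $w_1:=w(t_1)\ge\bar w(t_1)$. By continuity, $\min(x_{t_1-1},x_{t_1+1})\le Bx_{t_1}\le2Bw_1$. There are two cases.
\begin{itemize}
\item If $x_{t_1+1}\le2Bw_1$, then $w\le(2B+1)w_1$ on $I$. The remaining integral is at most $\int dw/w\le\log(2B+1)$.
\item If $x_{t_1-1}\le2Bw_1$, then $x_{t-1}\le x_{t_1-1}+\bar w(t_1)\le(2B+1)w_1=:\bar y$ for $t\in[t_1,j']$. Hence $p\le\bar y/(w+\bar y)$, and the remaining integral is at most $\int_{w_1}^\infty\frac{\bar y\,dw}{w(w+\bar y)}=\log(2B+2)$.
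\end{itemize}
This proves \eqref{eq:claim}. By time reversal, it also holds for $(1-p_{t+1})q_t^-$.

Shifting the last two terms of \eqref{eq:eq} by one now gives
\begin{align}
\cE\big([1,T-1]\setminus(D_B+1)\big)&\le\int_0^{T-1}(q^++q^-)+\int_{[1,T-2]\setminus D_B}\big(p_tq_t^++(1-p_{t+1})q_t^-\big)\,dt\notag\\
&\le2T(\log\rho+\log B+C).\label{eq:clock2}
\end{align}

\step{Step 2: the upper bound in \eqref{eq:goal}}
If $\rho\le u^2$, the bound follows from \eqref{eq:local}, \eqref{eq:clock1} and Lemma \ref{lem:pick}(c). Let $\rho>u^2$, and put $K:=\log^3u$ and $B:=K^2u^2$.

Cut $[1,T-1]$ into $O(T\log\rho)$ closed pieces, with $2$ as a cut point, such that $\sum_{i=0}^2(q^+_{t-i}+q^-_{t-i})$ has integral at most $1/2$ over each. Omit the pieces contained in $D_B+1$. On a piece, the ratios $x_{t-2}/x_{t-1}$ and $x_t/x_{t-1}$ vary by a factor less than $2$. The retained pieces are therefore disjoint from $D_{2B}+1$, apart from end points. By \eqref{eq:clock2}, their total clock length is at most $(2+o(1))T(\log\rho+\log u^2)$.

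Suppose that $t+1$ lies in an omitted piece. Then $t\in D_B$. Since $D_B$ and $D_B+1$ are disjoint, $t$ lies in a retained piece. Moreover
\[
r(t,t+1)=-\sqrt{p_t(1-p_{t+1})}\le-\frac B{B+1}.
\]
Hence $Y_t:=K\tL_{t+1}+(K-1)\tL_t$ has variance $1+2K(K-1)(1+r)\le1+2/u^2$. Put
\[
u_-:=u-\frac1{u\log u},\qquad u_+:=u+\frac{K-1}{u\log u}.
\]
If $|\tL_t|\le u_-$ and $|Y_t|\le u_+$, then $|\tL_{t+1}|\le(u_++(K-1)u_-)/K=u$. So $\max|\tL|\le u$ holds as soon as $|\tL|\le u_-$ on all retained pieces and $|Y_t|\le u_+$ whenever $t+1$ is in an omitted piece.

On an omitted piece, parametrize $Y$ by the sum of the clocks at $t$ and $t+1$, which increases by at most one. By \eqref{eq:local}, the squared $L^2$-increments of $Y$ are at most $CK^2$ times those of this parameter. By (F4), $|Y|$ exceeds $u_+$ on the piece with probability at most
\[
CK^2u^2\exp\big(-\tfrac12u^2-\tfrac12\log^2u\big)=o(\psi(u)).
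\]
Finally, $\psi(u_-)\sim\psi(u)$. Lemma \ref{lem:pick}(c) and (F3) give the upper bound.

\step{Step 3: the lower bound in \eqref{eq:goal}}
Take the profile \eqref{eq:burst} with $\epsilon=1/\log\rho$, so that $\log m\sim\log\rho$. Put $\eta:=u^{-2}\log^2u$ and $S:=\{t:p_t(1-p_t)\ge\eta\}$. Since $x,y\le m$, we have
\[
p(1-p)=\frac1{s^2(x+y)}\ge\frac1{2ms^2},
\]
so $S$ contains all $t$ with $ms^2\le1/(2\eta)$. Modulo the period, $ms^2\ge m$ at $t=0$ and $t=1$, and $ms^2\le4$ at $t=1/2$ and $t=1+\epsilon/2$. Thus $ms^2$ crosses $[4,m]$ four times per period. By \eqref{eq:deriv}, each period has clock length at least $4\log(m/4)$. Its part in $S$ has clock length at least $4\log(\min(m,1/(2\eta))/4)$.

Divide $[0,T]$ into blocks with lengths in $[u/2,u]$. For a block, let $I$ be the set of $t$ such that $[t-1,t+1]$ lies in it. By \eqref{eq:clock1} and $\log\rho=O(u^2)$, we have $\cE(I)=O(u^3)$. Apply Theorem \ref{thm:ou}(a), (F1), and Lemma \ref{lem:pick}(b) for $Z$. This gives
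\[
\Pb\big(\max_I\tL>u\big)\ge(\tfrac12-o(1))\cE(I)\psi(u),\qquad
\Pb\big(\min_{I\cap S}\tL<-u\big)\ge(\tfrac12-o(1))\cE(I\cap S)\psi(u).
\]
For the second bound, note that $S$ is a finite union of intervals, and that closing the gaps between them only shortens clock distances.

Inequality \eqref{eq:plus} and its time reversal give $2(1+r(t,t'))\ge\max(1-p_t,p_{t'})$ for $t\le t'$. If one of the two times is in $S$, the variance of $(\tL_t-\tL_{t'})/2$ is therefore at most $1-\eta/4$. By (F4), both events above occur together with probability at most
\[
Cu^{10}\exp\big(-\tfrac12u^2-\tfrac18\log^2u\big)=o(\psi(u)).
\]
The blocks are independent, and the sets $I$ contain $(1-o(1))T$ full periods in total. Summing over the blocks gives the lower bound in \eqref{eq:goal}, and (a) is proved.

\step{Step 4: the inequality in (b)}
By Theorem \ref{thm:formula} it suffices to show that, for $h=1$,
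\begin{equation}\label{eq:shapiro}
\cE\ge2T\log\tfrac83-C_\rho .
\end{equation}
Consider $t\in[j,j+1]$ for an integer $1\le j\le T-2$. Scale $\lambda$ so that $x_j=1$, and put $P:=x_{j-1}/x_j$ and $R:=x_{j+1}/x_j$. The functions
\[
w:=\int_j^t\lambda,\qquad\beta:=\int_{j+1}^{t+1}\lambda,\qquad\gamma:=\int_{t-1}^j\lambda
\]
run monotonically from $0$ to $1$, from $0$ to $R$, and from $P$ to $0$. We have $x=1-w+\beta$ and $y=w+\gamma$, so \eqref{eq:e2} yields
\[
\int_j^{j+1}e=\log(PR)+2\int\frac{dw}x+2\int\frac{dw}y-\int\frac{d\beta+|d\gamma|}{1+\beta+\gamma}.
\]
Let $\beta_0\le R$ and $\gamma_0\le P$ be the values of $\beta$ and $\gamma$ at the time when $w=1/2$. Before that time, $\beta\le\beta_0$ and $\gamma\ge\gamma_0$. After it, we use only $\beta\le R$ and $\gamma\ge0$. This gives
\[
\int\frac{dw}x\ge\log\frac{(1+\beta_0)(1+2R)}{(1+2\beta_0)R},\qquad
\int\frac{d\beta}{1+\beta+\gamma}\le\log\frac{(1+\beta_0+\gamma_0)(1+R)}{(1+\beta_0)(1+\gamma_0)}.
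\]
By time reversal, the same bounds hold for $\int dw/y$ and $\int|d\gamma|/(1+\beta+\gamma)$, with $(\beta_0,R)$ and $(\gamma_0,P)$ interchanged. In the notation of Lemma \ref{lem:alg}, we obtain
\[
\int_j^{j+1}e\ge2\log F(\beta_0,\gamma_0)+\chi(P)+\chi(R).
\]
Put $\omega(v):=\chi(v)-2\log\Theta(v)-\log\frac92$. That lemma gives $F(\beta_0,\gamma_0)\ge\frac{16}{27}/(\Theta(P)\Theta(R))$, and hence
\[
\int_j^{j+1}e\ge2\log\tfrac83+\omega\Big(\frac{x_{j-1}}{x_j}\Big)+\omega\Big(\frac{x_{j+1}}{x_j}\Big).
\]
It also gives $\omega(v)+\omega(1/v)=0$, so the sum over $j$ telescopes. Since $\omega$ is bounded on $[1/\rho,\rho]$, \eqref{eq:shapiro} follows.

\step{Step 5: sharpness in (b)}
Let $\lambda=\epsilon^{-2}$ on the bursts $(j(1-\epsilon),j(1-\epsilon)+\epsilon^2]$, $j=0,1,\ldots$, and $\lambda=\epsilon$ elsewhere. Each burst has integral one. In each period, the points $t+1$, $t$ and $t-1$ cross a burst one after another, in this order. Up to $O(\epsilon)$, the pair $(y,x)$ then moves along the straight segments
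\[
(1,1)\to(1,2)\to(2,1)\to(1,1).
\]
By \eqref{eq:e2}, the three moves contribute $\log\frac43$, $2\log2$ and $\log\frac43$ to the clock, and all remaining terms are $O(\epsilon)$. So $\lim_{T\to\infty}\cE/T=2\log\frac83+O(\epsilon)$. Theorem \ref{thm:formula} and $\epsilon\to0$ complete the proof. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:minimax}}

Write $\theta:=u_\cE+z$. The shifts by $n^{-2}$ change the law of each of $O(n)$ life times by $O(n^{-2})$ in total variation, so we ignore them.

\step{Step 1: the upper bound}
Life times in a local model are bounded, and the finitely many that overlap points of the partition are negligible. Under $\mathcal H_0$, the proof of Lemma \ref{lem:limit} gives $G^{(n)}\to\tL$. By \eqref{eq:thr}, the type I error tends to zero.

Under $\mathcal H_\theta$, the same argument with the central limit theorem for bounded triangular arrays applies at the designated $(h,t)$. It shows that $G^{(n)}_{h,t}$ is asymptotically normal, with variance one and mean at least $\theta$ in absolute value. The type II error is thus at most $\Pb(W_1+\theta\le u_\cE+u_\cE^{-1/2})$, which tends to $\Pb(W_1>z)$.

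\step{Step 2: reduction to Gaussian variables}
Fix $(T,\lambda)$. Choose $h$ with $\cE_h\ge\cE/|H|$, and $J:=\lfloor\cE_h/\log\cE\rfloor$ times $t_1<\dots<t_J$ at clock distances $\log\cE$. Use one partition, which contains the jumps of $\lambda$ and all points $t_i$ and $t_i\pm h$. On it, compare $g=0$ with the alternatives
\[
g^{(i)}:=\theta f_{h,t_i}\big/\sqrt{1/x_{h,t_i}+1/y_{h,t_i}},\qquad i=1,\dots,J,
\]
which belong to $\mathcal H_\theta$.

For each section $(c_{j-1},c_j]$, reveal the waiting time from $nc_{j-1}$ to the next event of $\Phi_j$, and the following $\lceil n\lambda_j(c_j-c_{j-1})+n^{2/3}\rceil$ life times of $\Phi_j$. Under each of the $J+1$ hypotheses, these data determine the observation with probability tending to one. The revealed life times are i.i.d.\ and independent of the waiting time.

The law of the waiting time has the same total variation limit under all hypotheses. This is clear for $c_{j-1}=0$. Otherwise, condition on the first event after $nc_{j-1}-n^{1/4}$, which occurs within a bounded time. The next $O(n^{1/4})$ life times have a joint law within $O(n^{-1/4})$ of their null law. For life times with a density and a finite mean, the forward recurrence time converges in total variation \citep[Chapter VI]{asmussen}. So the waiting times may be ignored.

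The likelihood ratio of the revealed life times for $g^{(i)}$ is the product of the factors $1+g^{(i)}_j\kappa(\varepsilon)/\sqrt n$. Under $g=0$, a Taylor expansion and the central limit theorem show that these ratios converge jointly in law to $\exp(\theta X_i-\theta^2/2)$, where $X_i:=\tL_{h,t_i}$. Testing against the uniform mixture of the alternatives therefore gives
\begin{equation}\label{eq:bayes}
\mathcal R(\theta)\ge\E\min\Big(1,\ \frac1J\sum_{i=1}^Je^{\theta X_i-\theta^2/2}\Big).
\end{equation}

\step{Step 3: a truncated second moment}
We use the truncation method of sparse signal detection \citep{ingster}. Put $B:=J/\log\cE$, $\ell(v):=\min(e^{\theta v-\theta^2/2},B)$ and $\bar\ell:=J^{-1}\sum_i\ell(X_i)$. Then $\E\bar\ell\le1$. Since $\log B=u_\cE^2/2-O(\log u_\cE)$, a change of measure gives
\[
\E\bar\ell\ge\Pb\Big(W_1\le\frac{\log B}\theta-\frac\theta2\Big)\longrightarrow\Pb(W_1>z).
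\]
For a standard normal pair $(X,X')$ with correlation $r$, Gaussian integration by parts gives
\[
\frac d{dr}\operatorname{Cov}(\ell(X),\ell(X'))=\E[\ell'(X)\ell'(X')]\in[0,\theta^2e^{\theta^2r}].
\]
By Theorem \ref{thm:ou}(a), the correlations between distinct $X_i$ are at most $\cE^{-1/2}$. Hence
\[
\V\bar\ell\le B/J+\exp(\theta^2\cE^{-1/2})-1\longrightarrow0 .
\]
The right hand side of \eqref{eq:bayes} is at least $\E\min(1,\bar\ell)\ge\E\bar\ell-\sqrt{\V\bar\ell}$, which completes the proof. \hfill$\Box$

\subsection{Technical Lemmas}\label{sec:tech}

The first lemma is a uniform version of the double sum argument of \citet{pickands}.

\begin{lemma}\label{lem:pick}
Let $X$ be a continuous centred Gaussian process with unit variance on $[0,\ell]$. Assume $|r-1+\Delta/2|\le K\Delta^2$, where $\Delta=|t-t'|$. As $u\to\infty$, the following hold with error terms that depend only on $K$.
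\begin{itemize}
\item[(a)] $\Pb(\max X>u)\le\frac12(\ell+o(1+\ell))\psi(u)$.
\item[(b)] Equality holds in (a) if also $\ell\le u^4$ and $1-r\ge\min(\Delta,1)/K$.
\item[(c)] For $N$ jointly Gaussian processes $X_i$ of this kind with lengths $\ell_i\le1$,
\[
-\log\Pb\big(\max|X_i|\le u\text{ for all }i\big)\le\Big(\sum_i\ell_i+o(N)\Big)\psi(u).
\]
\end{itemize}
\end{lemma}

\noindent\textit{Proof:} Fix a small $\delta>0$. For $\Delta\le2\delta$, the correlation lies between $e^{-(1+C\delta)\Delta/2}$ and $e^{-(1-C\delta)\Delta/2}$. By (F1) and (F2), $X$ exceeds $u$ on an interval of length $d\in\{\delta,2\delta\}$ with probability $\frac12d(1+O(\delta)+o(1))\psi(u)$. A union bound over intervals of length $\delta$, followed by $\delta\to0$, gives (a).

By inclusion--exclusion, the probability of an exceedance in both of two adjacent intervals is $(O(\delta^2)+o(1))\psi(u)$. For two non-adjacent intervals, $(X_t+X_{t'})/2$ has variance at most $1-\delta/(2K)$. By (F4), all $O(u^8/\delta^2)$ such pairs together contribute $o(\psi(u))$. Bonferroni's inequality and $\delta\to0$ give (b). Part (c) follows from (a) and (F3). \hfill$\Box$

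\begin{lemma}\label{lem:alg}
For $b,g\ge0$ and $v>0$ define
\[
F(b,g):=\frac{(1+b)^2(1+g)^2}{(1+2b)(1+2g)(1+b+g)},\qquad\chi(v):=\log\frac{(1+2v)^2}{v(1+v)}.
\]
Let $\Theta:=1$ on $[0,1]$, and $\Theta(v):=\dfrac{2(1+2v)(v+2)}{9\sqrt v\,(1+v)}$ for $v\ge1$. Then $\Theta$ is nondecreasing, and
\[
\chi(v)+\chi(1/v)=2\log\big(\tfrac92\Theta(v)\Theta(1/v)\big),\qquad F(b,g)\,\Theta(b)\,\Theta(g)\ge\tfrac{16}{27}.
\]
\end{lemma}

\noindent\textit{Proof:} For $v\ge1$ we have $\Theta(v)=\frac29(2t+1/t)$ with $t=\sqrt v+1/\sqrt v\ge2$, which shows monotonicity. The identity follows by substitution. For the inequality, put
\[
\tau(v):=\frac{v-1}{v+2},\qquad q(v):=\frac{9(1+v)^2\,\Theta(v)}{4(1+2v)(v+2)}.
\]
Since $3(1+b+g)=(b+2)(g+2)-(b-1)(g-1)$, we have
\[
F(b,g)\Theta(b)\Theta(g)=\frac{16}{27}\cdot\frac{q(b)q(g)}{1-\tau(b)\tau(g)}.
\]
For $v\ge1$, the inequality $(v+2)^2\ge8v$ gives
\[
q(v)=\frac{1+v}{2\sqrt v}\ge\sqrt{1+2\tau(v)^2}.
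\]
For $v\le1$, the inequality $1+2v\le v+2$ gives
\[
q(v)=1+\frac{(1-v)^2}{4(1+2v)(v+2)}\ge1+\frac{\tau(v)^2}4\ge\sqrt{1+\frac{\tau(v)^2}2}.
\]
If $\tau(b)\tau(g)\ge0$, the claim follows from $q\ge1$. Otherwise one argument is above one and the other below, and the Cauchy--Schwarz inequality gives $q(b)q(g)\ge1+|\tau(b)\tau(g)|$. \hfill$\Box$

\end{document}
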